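# The Complexity of Q-Learning with a Constant Learning Rate in Probabilistic Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning (Q-Learning), Exploration, Real-Time Search, Stochastic Shortest Paths

## Abstract

This report determines how many steps unaugmented Q-learning needs to reach a goal state when actions have random outcomes. The algorithm starts with optimistic values, acts greedily, and uses a constant learning rate $\alpha\le1/2$. It has no counters, bonuses, or model. Koenig and Simmons proved that greedy, optimistically initialized Q-learning is tractable in deterministic domains, and left the probabilistic case open.

Let the domain have $m$ actions, and let $d$ bound the expected number of steps of an optimal policy. Without discounting, and for $m$ at least a fixed polynomial in $d/\alpha$, we prove that the worst-case complexity is $m^{\Theta(1+\alpha d)}$. The algorithm is therefore tractable exactly when $\alpha=O(1/d)$, and every fixed learning rate in this range is exponential in $d$. The same threshold holds with discounting, where Q-learning can even be exponentially slower than a random walk. With learning rate one, it can be exponential in a domain with five states.

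## 1 Introduction

An agent has to find a goal state in a state space that it does not know. [15] showed that uninformed reinforcement learning can take exponentially many steps to do so. [9] showed that, in deterministic domains, this can be avoided without adding anything to the algorithm. Greedy Q-learning is polynomial if actions are penalized or Q-values are initialized high.

The proof in [9] relies on Q-values that never underestimate. Random outcomes destroy this property. After some bad luck, a good action looks bad, is no longer executed, and is therefore not corrected. [7] calls this **sticking**, and [3] studies it as the "hot stove effect." [9] lists sticking, together with the need for a smaller learning rate, among the obstacles to an analysis of probabilistic domains.

Later work obtained polynomial bounds by changing the algorithm. [8], [13], and [14] learn a model, while [12] and [6] add counters and bonuses to Q-learning. [4] proves that greedy Q-learning with decreasing learning rates and very large initial values converges to near-optimal behavior. [11] bounds the regret of Q-learning with Boltzmann and smoothed $\epsilon$-greedy exploration. [1] and [10] analyze constant learning rates for exploration that is supplied from outside. We ask for which learning rates the plain greedy algorithm explores efficiently by itself. We are not aware of an earlier characterization.

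We use the following notation. $S$ is a finite set of states and $G\subseteq S$ is the set of goal states. The total number of actions in non-goal states is $m$ (called $e$ in [9]). Executing an action leads to a random successor, whose distribution is unknown to the agent. The **goal distance** $h(s)$ is the smallest expected number of steps from $s$ to $G$. A domain has **depth** at most $d$ if $h(s)\le d$ for all $s$, where $d\ge1$. There is then a policy $\pi$ such that, for each $s\notin G$, the successor $s'$ under $\pi(s)$ satisfies

$$E[h(s')]=h(s)-1, \tag{1}$$

see [2]. $T$ denotes the number of steps until the agent reaches a goal state.

Our main results concern undiscounted Q-learning with $\alpha\le1/2$. It satisfies $E[T]\le(2md/\alpha)^{O(1+\alpha d)}$ in every domain (Theorem 1), and the exponent is tight up to a constant factor (Theorem 2). We then treat learning rate one (Theorem 3) and discounting (Theorems 4 and 5). The proofs are in the appendix.

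## 2 Q-Learning

Figure 1 states the algorithm. We write $U(s):=\max_aQ(s,a)$ for $s\notin G$ and $U(s):=0$ for $s\in G$. The discount factor is $\gamma\in(0,1]$.

> 1. Let $s$ be the current state. Stop if $s\in G$.
> 2. Execute an action $a$ with $Q(s,a)=U(s)$. Observe the reward $r$ and the successor $s'$.
> 3. Set $Q(s,a):=(1-\alpha)Q(s,a)+\alpha\,(r+\gamma U(s'))$.
> 4. Go to 1.

*Figure 1: Greedy Q-learning with learning rate $\alpha$*

We call $r+\gamma U(s')$ the **target** of the update. Unless stated otherwise, ties may be broken by any rule that depends on the past.

## 3 Task Representation

We consider the two settings that [9] proved tractable.

- In the **action-penalty representation**, every reward is $-1$ and the Q-values start at zero. Any $\gamma\le1$ is allowed.
- In the **goal-reward representation**, entering a goal state earns 1, all other rewards are 0, and the Q-values start at one. Here $\gamma<1$.

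For $\gamma<1$, the map $Q\mapsto1+(1-\gamma)Q$ turns the first setting into the second until a goal state is reached. We refer to both as **discounted Q-learning** and write $H:=1/(1-\gamma)$. **Undiscounted Q-learning** is the first setting with $\gamma=1$.

## 4 Reaching a Goal State without Discounting

### 4.1 Complexity Analysis

**Theorem 1** *Let $\alpha\le1/2$. In every domain of depth at most $d$, undiscounted Q-learning satisfies*

$$E[T]\le\frac{225\,m}{\alpha^2}\left(\frac{60\,md}{\alpha}\right)^{12\alpha d}.$$

For example, $\alpha=1/(2d\ln(3md))$ gives $O(md^2\log^2(3md))$ steps. For every constant $c$, the rate $\alpha=c/d$ gives a polynomial.

The usual approach keeps all values optimistic by a union bound over time. That argument becomes circular when $\alpha d$ is a large constant, because longer runs permit larger errors and larger errors permit longer runs. Our proof lets values stick and bounds the total damage.

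It uses two lemmas. The first shows that a moving average rarely falls far below the *geometric* mean of its inputs. The second extends the invariant of [9] from the sum of the Q-values to convex functions of them. It shows that large upward corrections are rare, so an action gets few opportunities to make a large error.

### 4.2 Tightness of the Bound

**Theorem 2** *There is a constant $C$ with the following property. Let $\alpha\le1/2$, $\alpha d\ge1300$, and let $N\ge(d/\alpha)^C$ be an integer. There is a domain of depth at most $d$ with at most $N^{11}$ actions in which undiscounted Q-learning, however ties are broken, needs more than $N^{\lfloor\alpha d/1300\rfloor}$ steps with probability at least $1/2$.*

The domain is a chain of $\Theta(\alpha d)$ stages. In each stage, one action moves ahead with probability $\Theta(\alpha)$. A moving average tends to forget so rare a success before the next one arrives. (Such underweighting of rare events is familiar from [5].) The action then sticks, and decoy actions send the agent back to the start. As a result, every stage is visited about $N$ times less often than the preceding one.

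**Corollary 1** *There is a constant $C'$ such that, for $\alpha\le1/2$ and $m\ge(d/\alpha)^{C'}$, the largest value of $E[T]$ over domains with at most $m$ actions and depth at most $d$ is $m^{\Theta(1+\alpha d)}$.*

For $\alpha d\ge1300$, this follows from the two theorems with $N=\lfloor m^{1/11}\rfloor$. For smaller $\alpha d$, a single state with $m$ actions, only one of which leaves it, provides the lower bound.

### 4.3 Learning Rate One

The algorithm analyzed in [9] has $\alpha=1$. Corollary 1 might suggest $m^{O(d)}$ steps in this case, but the algorithm is much slower than that.

**Theorem 3** *For every $D\ge4$, there are a domain with five states, depth 11, and $D+32$ actions, and a tie-breaking rule, for which undiscounted Q-learning with $\alpha=1$ needs at least $3^{\lfloor D/4\rfloor}$ steps with probability at least $1/2$.*

## 5 Reaching a Goal State with Discounting

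**Theorem 4** *Let $\alpha\le1/2$, $H\ge\max(d,2)$, $0<\eta<1$, and $b:=1+\alpha d$. In every domain of depth at most $d$, with probability at least $1-\eta$, discounted Q-learning satisfies*

$$T\le\left(\frac{10^4\,mH}{\alpha\eta}\right)^{F},\qquad F:=(24b)^{16b}.$$

**Theorem 5** *Let $\alpha\le1/2$, $H\ge2$, $d\ge8$, $\alpha d\ge1$, and let $N\ge\max(d,4H,20/\alpha)$ be an integer. For every tie-breaking rule, there is a domain of depth at most $d$ with $N^{O(1)}$ actions in which discounted Q-learning needs more than $N^{\alpha d}$ steps with probability at least $1/2$. A random walk reaches the goal of this domain in $N^{O(1)}$ expected steps.*

Theorem 5 allows $H$ to be much larger than $d$, so the slowdown is not caused by a short horizon. In deterministic domains, optimistic initialization can be exponentially faster than a random walk. Theorem 5 shows that random outcomes can reverse this.

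**Corollary 2** *Choose $\alpha\le1/2$ as a function of $d$, with $1/\alpha$ polynomially bounded. If discounting is used, also choose a polynomially bounded $H\ge\max(d,2)$. In either task representation, the median of $T$ is bounded by a polynomial in $m$ and $d$ over all domains of depth at most $d$ if and only if $\alpha=O(1/d)$.*

Sufficiency follows from Theorems 1 and 4. Necessity follows from Theorems 2 and 5 with $N$ polynomial in $d$.

## 6 Further Problems

- With discounting, we have located the threshold but not the degree of the polynomial. The degree lies between $\Omega(b)$ and $(2b)^{O(b)}$.
- We have not treated $1/2<\alpha<1$. Theorem 3 shows that the behavior changes at the upper end of this range.
- Our upper bounds concern the first arrival at a goal state. They say nothing about the quality of the policy that is learned.

## 7 Conclusion

Q-learning does not need to be augmented to reach goals efficiently in probabilistic domains, provided that its learning rate shrinks in inverse proportion to the depth. For larger rates, sticking makes it superpolynomial. Figure 2 summarizes the results.

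| Domain | Setting | Worst-case number of steps |
|---|---|---|
| deterministic | $\alpha=1$ | $O(md)$, by [9] |
| probabilistic | $\gamma=1$, $\alpha\le1/2$ | $m^{\Theta(1+\alpha d)}$ |
| probabilistic | $\gamma<1$, $\alpha\le1/2$ | polynomial iff $\alpha d=O(1)$ |
| probabilistic | $\gamma=1$, $\alpha=1$ | $2^{\Omega(m)}$ already for $d=11$ |

*Figure 2: Complexity of reaching a goal state, under the conditions stated above*

## References

[1] C. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters*, 61(12), 2012.

[2] D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

[3] J. Denrell and J. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 12(5), 2001.

[4] E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *NIPS*, 2001.

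[5] R. Hertwig, G. Barron, E. Weber, and I. Erev. Decisions from experience and the effect of rare events in risky choice. *Psychological Science*, 15(8), 2004.

[6] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

[7] L. Kaelbling. *Learning in Embedded Systems.* PhD thesis, Stanford University, 1990.

[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

[9] S. Koenig and R. Simmons. Complexity analysis of real-time reinforcement learning applied to finding shortest paths in deterministic domains. Technical Report CMU-CS-93-106, 1992.

[10] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[11] R. Singh, S. Chandak, E. Moulines, V. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

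[12] A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

[13] I. Szita and A. Lőrincz. The many faces of optimism: A unifying approach. In *ICML*, 2008.

[14] J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In *NeurIPS*, 2021.

[15] S. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*, 1991.

# Appendix

Throughout, $\alpha\le1/2$, except in B.2.

## A Upper Bounds

### A.1 Moving Averages

**Lemma 1** *Let $X,X_1,X_2,\dots$ be i.i.d. with finitely many values in $(0,Z_0]$, and let $Z_n:=(1-\alpha)Z_{n-1}+\alpha X_n$. For all $n\ge0$ and $z>0$,*

$$P(Z_n<z)\le\exp\left(-\frac{E[\ln(X/z)]}{2\alpha}\right).$$

Proof: Scale so that $z=1$. Since $X\le Z_0$, the variable $Z_n$ stochastically dominates $1+\alpha\sum_{i\ge0}Y_i$, where $Y_i:=(1-\alpha)^i(X_{i+1}-1)>-1$. By Markov's inequality and independence,

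$$P(Z_n<1)\le\prod_iE[\exp(-Y_i/2)]\le\exp\Big(-\sum_iE[1-\exp(-Y_i/2)]\Big).$$

For $y>-1$,

$$1-\exp(-y/2)\ \ge\ \frac{y/2}{1+y/2}\ \ge\ \frac{y/2}{1+(1-\alpha)y}\ \ge\ \frac1{2\alpha}\ln\frac{1+y}{1+(1-\alpha)y}.$$

The outer inequalities follow from $1+x\le\exp(x)$, and the middle one from $\alpha\le1/2$. Because $(1-\alpha)Y_i$ is distributed as $Y_{i+1}$, the expected logarithms telescope to $E[\ln X]$. ∎

### A.2 Undiscounted Q-Learning (Theorem 1)

Define

$$L:=\ln\frac{10^4m^3d}{\alpha^3},\qquad\beta:=\alpha(4L+12),\qquad\Phi(s):=\frac{\exp(\beta(d-h(s)))}{\alpha}.$$

Let $\Lambda:=\exp(\beta d)/\alpha$ be the value of $\Phi$ on goal states, and let $T_0:=\lceil24m\Lambda/\alpha\rceil$.

**Epochs and repairs.** The analysis maintains an offset $\omega$, initially zero, and the shifted values $u:=Q+\omega$ and $V:=U+\omega$. In these terms, the target of an update is $V(s')-1$. We divide the run into epochs and change $\omega$ in two ways.

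- At the start of an epoch, add $\Lambda$ to $\omega$.
- Whenever an update leaves $u(s,\pi(s))<\Phi(s)$, add $\Phi(s)$ to $\omega$. We call this a **repair**.

An epoch ends when the goal is reached, when it has lasted $T_0$ steps, or when its repairs total at least $\Lambda$. In the last case it is **cut short**. The repairs of an epoch total less than $2\Lambda$.

By induction, $u\ge0$ and $V\ge\Phi$ before every step. Since $\alpha\Phi\ge1$, every target is at least $(1-\alpha)\Phi(s')$. At the start of an epoch, all shifted values are at least $\Lambda$.

**Lemma 2** *The first $j$ epochs contain at most $jT_0/4$ steps.*

Proof: This is the counting argument of [9]. Step $t$ changes $\sum Q$ by $\alpha(-1+U_t(s_{t+1})-U_t(s_t))$. Moreover $U_t(s_{t+1})\le U_{t+1}(s_{t+1})+\alpha$, since the two values differ only if $s_{t+1}=s_t$. As $U\le0$, summing gives $\sum Q\le-\alpha t/2$ after $t$ steps. On the other hand, $\sum Q\ge-m\omega\ge-3jm\Lambda$. ∎

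**Lemma 3** *Let $0<\theta\le\Lambda$. An epoch contains at most $6T_0/(\alpha^2\theta)$ steps in which the executed action has shifted value at most $(1-\alpha)\theta$ and the target is at least $\theta$.*

Proof: Let $\varphi(x):=\max(\theta-x,0)^2$ and $\Psi:=\sum_{s,a}\varphi(u(s,a))$. At the start of the epoch $\Psi=0$, and repairs do not increase $\Psi$. Let $x_t:=V_t(s_t)$ be the value of the action executed at step $t$, and let $y_t$ be its target.

By convexity, the update increases $\Psi$ by at most $\alpha(\varphi(y_t)-\varphi(x_t))$. In each of the $J$ steps counted by the lemma, $\varphi(y_t)=0$, and the updated term of $\Psi$ is at most $(1-\alpha)^2\varphi(x_t)$. The bound then improves by $\alpha(1-\alpha)\varphi(x_t)\ge\alpha^3\theta^2/2$.

Let $r_t$ be the amount of the repair after step $t$, if any. Then $x_{t+1}\le y_t+1+r_t$, also when $s_{t+1}=s_t$. Since $\varphi$ is nonincreasing and $2\theta$-Lipschitz on $[0,\infty)$, we get $\varphi(y_t)\le\varphi(x_{t+1})+2\theta(1+r_t)$. Summing over the epoch,

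$$0\le\alpha\big(\theta^2+2\theta(T_0+2\Lambda)\big)-J\alpha^3\theta^2/2\le3\alpha\theta T_0-J\alpha^3\theta^2/2.\qquad∎$$

**Lemma 4** *Given the past, an epoch is cut short with probability at most $1/2$.*

Proof: Fix $s\notin G$, and let $s'$ be a successor under $\pi(s)$. Let $x$ be smallest with $P(h(s')\le x)\ge1/(2d)$. By (1),

$$E[\max(h(s'),x)]\le h(s)-1/2.$$

Put $\Phi^+:=\exp(\beta(d-x))/\alpha\ge\Phi(s)$ and $\theta:=(1-\alpha)\Phi^+$. Call an execution of $\pi(s)$ in $s$ **exposed** if $u(s,\pi(s))\le(1-\alpha)\theta$ beforehand. Let $N_s$ be the number of exposed executions in the epoch.

Each of them has target at least $\theta$ with conditional probability at least $1/(2d)$. Lemma 3 therefore gives $E[N_s]\le24dT_0/(\alpha^2\Phi(s))$. Hence, with probability at least $3/4$,

$$N_s\le n_s:=\frac{96\,md\,T_0}{\alpha^2\Phi(s)}\qquad\text{for all }s\notin G. \tag{2}$$

Whether an execution is exposed is decided before its outcome. We may thus take the successors $s'_1,s'_2,\dots$ of the exposed executions from an i.i.d. sequence. Let

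$$X_n:=(1-\alpha)^3\min(\Phi(s'_n),\Phi^+),\qquad Z_0:=(1-\alpha)^3\Phi^+,$$

and define $Z_n$ as in Lemma 1. Then $E[\ln(X_n/\Phi(s))]\ge\beta/2-6\alpha=2\alpha L$. In particular $Z_0\ge\Phi(s)$, and Lemma 1 gives $P(Z_n<\Phi(s))\le\exp(-L)$.

While exactly $n$ exposed executions have occurred, $u(s,\pi(s))\ge Z_n$. Indeed, the $n$th exposed execution has target at least $X_n$, and any other execution leaves the value above $(1-\alpha)^2\theta=Z_0$. So a repair at $s$ can follow only an exposed execution with $Z_n<\Phi(s)$.

Under (2), the repairs therefore total at most

$$\sum_s\Phi(s)\,\big|\{1\le n\le n_s:Z_n<\Phi(s)\}\big|.$$

This sum has expectation at most $96m^2dT_0\exp(-L)/\alpha^2\le\Lambda/4$, because $T_0\le25m\Lambda/\alpha$. It reaches $\Lambda$ with probability at most $1/4$. ∎

**Proof of Theorem 1:** If $j$ epochs end without the goal being reached, at least $3j/4$ of them were cut short, by Lemma 2. By Lemma 4 and the Azuma–Hoeffding inequality, this has probability at most $\exp(-j/8)$. The expected number of epochs is thus at most 9, and $E[T]\le225m\Lambda/\alpha$. Finally, $\exp(4L+12)\le(60md/\alpha)^{12}$. ∎

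### A.3 Discounted Q-Learning (Theorem 4)

We use the goal-reward representation. For the analysis, set $U:=1$ on $G$ and let every target be $\gamma U(s')$. This affects only the final update. All values lie in $[0,1]$. Let $K:=10^4mH/(\alpha\eta)$. For each $s$, generate the outcomes of $\pi(s)$ in advance as an i.i.d. sequence.

**Lemma 5** $\sum_{t<T}U_t(s_t)\le2mH/\alpha\le K-2$.

Proof: Let $x_t:=U_t(s_t)$. We have $U_t(s_{t+1})\le x_{t+1}+\alpha(1-\gamma)x_t$, where the last term is needed only if $s_{t+1}=s_t$. So step $t$ lowers $\sum Q$ by at least $\alpha(x_t-\gamma x_{t+1}-\alpha(1-\gamma)x_t)$. Since $x_0=1$, summing over any initial part of the run gives $m\ge\alpha(1-\alpha)(1-\gamma)\sum_tx_t$. ∎

Let $\mathcal E(x,\theta)$ be the event that $U(s)\ge\theta$ throughout the run for all $s$ with $h(s)\le x$. Let $w:=\min(d,1/(16\alpha))$.

**Lemma 6** *Let $0\le x<d$ and $0<\theta\le1$. Put $\theta':=(\theta/K^3)^{1+4\alpha d}$ and $\theta'':=\theta'^2/K^5$. The probability that $\mathcal E(x,\theta)$ holds but $\mathcal E(x+w,\theta'')$ fails is at most $m/K^2$.*

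Proof: Consider the states with $x<h(s)\le x+w$. Let $S_1$ contain those for which $P(h(s')\le x)\ge1/(2d)$ under $\pi(s)$, and let $S_2$ contain the others. We exclude one event of probability at most $K^{-2}$ per state.

*States in $S_1$.* Call an outcome with $h(s')\le x$ a success. Under $\mathcal E(x,\theta)$, Lemma 5 shows that only the first $K/\theta$ runs of failures, delimited by successes, can be used. Except with probability $K^{-2}$, none of them is longer than $2d\ln(K^3/\theta)$. Then at all times

$$Q(s,\pi(s))\ge\alpha\gamma\theta\,(1-\alpha)^{2d\ln(K^3/\theta)}\ge\theta'.$$

*States in $S_2$.* Define $g(s):=\max(h(s)-x,0)$ if $h(s)\le x+w$, and $g(s):=w+1/4$ otherwise. For $s\in S_2$, (1) gives

$$E[g(s')]\le(g(s)-1)+E[\max(x-h(s'),0)]+1/4\le g(s)-1/4.$$

Put $L:=2\ln(K^4/\theta')$ and $\beta:=8\alpha L+4\ln(1/\gamma)$, and define

$$\psi(s):=\theta'\exp(-\beta g(s)),\qquad c:=\theta'\exp(-\beta(w+1/4)),\qquad\Phi:=\psi-c.$$

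Since $H\ge\max(d,2)$, we have $\beta w\le L/2+8$. Also $1-\exp(-\beta/4)\ge\alpha$. Hence $\Phi\ge\theta''$ on $S_2$. Outside $S_2$, we already know that $U\ge\Phi$ throughout the run.

Suppose that $Q(s,\pi(s))<\Phi(s)$ occurs for some $s\in S_2$. Consider the first such time, and let it be the $n$th execution of $\pi(s)$ in $s$. Until then $U\ge\Phi$ everywhere, so $n\le K/\theta''$ by Lemma 5.

Every target so far satisfies $\gamma U(s')+c\ge\gamma\psi(s')$. Thus the moving average $Z_n$ of the variables $X=\gamma\psi(s')$, started at 1, is below $\psi(s)$. But $E[\ln(X/\psi(s))]\ge2\alpha L$. By Lemma 1 and a union bound over $n$, this has probability at most $(K/\theta'')\exp(-L)=K^{-2}$. ∎

**Proof of Theorem 4:** $\mathcal E(0,1)$ always holds. Apply Lemma 6 a total of $\lceil d/w\rceil\le16b$ times. Each application multiplies $\ln(K/\theta)$ by at most $24b$. Except with probability $16bm/K^2\le\eta$, we obtain $\mathcal E(d,\theta)$ with $K/\theta\le K^F$. Lemma 5 then gives $T\le K/\theta$. ∎

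## B Lower Bounds

In B.1 and B.2 we call $-Q(s,a)$ the **cost** of an action and $-U(s)$ the cost of a state. The agent executes a cheapest action. The target is one plus the cost of the successor.

### B.1 Undiscounted Q-Learning (Theorem 2)

**The domain.** Put

$$k:=\lfloor\alpha d/1300\rfloor,\quad p:=\alpha/100,\quad q:=p/k,\quad A:=N^8,\quad B:=N^{10}.$$

There are stages $0,\dots,k$. Each stage consists of a **hub** and $B$ **cells**. The only action of a cell leads to its hub. The agent starts at the hub of stage 0.

From the hub of stage $i$, the outcomes **up**, **stay**, and **down** lead to a uniformly **drawn** cell of stage $i+1$, $i$, and $0$, respectively. In stage $k$, up leads to the goal instead. A hub has the following actions.

- For each of its cells, a **local action** leads to that cell with certainty.
- One **forward action** goes up with probability $p$, goes down with probability $q$ if $i\ge1$, and otherwise stays.
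- If $i\ge1$, there are $A$ **decoys**. A decoy goes up with probability $1/N$ if $i<k$, and otherwise goes down.

A policy that uses only forward actions spends at most $2/p$ expected steps per visit to a stage. It reaches the goal without going down with probability at least $(1+1/k)^{-k}\ge1/3$. The depth is therefore at most $1+6(k+1)/p\le d$.

We follow the first $T_0:=N^k$ steps, during which all costs lie in $[0,T_0]$. Let

$$\tau:=\lceil\ln(8T_0)/\alpha\rceil,\qquad\tau':=\lceil12\ln N/\alpha\rceil.$$

Choose $C$ so large that $k,\tau,\tau',1/q\le N^{1/10}$ and $N$ exceeds all absolute constants needed below. There are then at most $N^{11}$ actions. We use the following fact repeatedly.

**(F)** If $\theta\le T_0$, then $\tau$ consecutive updates of an action with targets at least $\theta+1/4$ leave its cost at least $\theta$.

**Levels.** The **level** $\mu_i$ is the largest cost that the hub of stage $i$ has had so far. The **lag** of stage $i$ is $\ell_i:=\mu_0-\mu_i$.

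By induction on time, the cells and local actions of stage $i$ cost at most $\mu_i+1$. A level thus rises by at most 1 per step. By downward induction on $i$, the decoys of stage $i$ cost at most $\mu_0+2(k-i+1)$. Hence

$$\text{all decoy costs and all levels are at most }\mu_0+2k. \tag{3}$$

Call a cell **sound** if its cost is at least the cost of its local action minus $1/4$.

**Lemma 7** *The following holds whenever a cell is about to be drawn. Every sound cell of stage $i$ costs at least $\mu_i-1/4$. A cell of stage $i$ is sound if it has never been drawn, or if $\mu_i$ has risen by at least $2\tau$ since it was last drawn.*

Proof: At most one action of a hub costs less than the level. Indeed, only the executed action changes, and an action below the level is executed at the next visit. While a local action is below the level, the agent therefore cycles through its cell and draws nothing. This proves the first claim.

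Let $x$ be the cost of a local action, $y$ the cost of its cell, and $\delta:=y-x$. One cycle through the cell first replaces $x$ by $x':=x+\alpha(1+\delta)$. It then updates $y$ with a target of at least $1+\min(x,x')$. So the new difference is at least

- $(1-2\alpha)\delta$, if $\delta\ge-1$;
- $(1-\alpha)^2\delta+\alpha^2$, if $\delta<-1$.

In both cases, $\max(-\delta,0)$ is multiplied by at most $1-\alpha$. It starts at zero and never exceeds $T_0$. Hence a cell that was never drawn is sound, and $\tau$ cycles after a draw make it sound again.

The level never exceeds the largest value that $x$ has had. That largest value is at most $\mu_i+1$ and grows by at most 1 per cycle. A rise of the level by $2\tau$ thus requires at least $\tau$ cycles. ∎

**The good event.** To draw a cell, list the cells of its stage with the unsound ones first, and pick a uniform position. The draw is **lucky** if the position exceeds $B/N$. The pairs (direction, luck) form an i.i.d. sequence for each forward action, and for the decoys of each stage taken together.

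A **pattern** consists of $\tau$ lucky outcomes, followed by $\tau'$ lucky stays, followed in stages $i\ge1$ by one lucky down. We require the following of the first $T_0$ terms of these sequences.

- For $i<k$, every $N$ consecutive outcomes of the forward action contain a pattern and an up.
- Every $A$ consecutive decoy outcomes of a stage contain at most $2A/N$ unlucky ones. If $i<k$, they contain between $(1-1/N)A/N$ and $(1+1/N)A/N$ ups.
- The first outcome of the forward action of stage $k$ is not up.

A pattern has length at most $3N^{1/10}$ and probability at least $\frac12q\exp(-3p\tau')\ge N^{-1/2}$. So $N$ consecutive outcomes lack a pattern with probability at most $\exp(-N^{0.4}/4)$. Chernoff bounds give smaller probabilities for the other conditions on consecutive outcomes. There are at most $\exp(N^{0.2})$ such conditions in total. The last requirement fails with probability $p$. Hence all requirements hold with probability at least $1/2$.

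We assume from now on that they hold. The remaining argument is deterministic.

For a time interval, let $v$ count the ups from stage 0. Let $r_i$ and $f_i$ count the executions of decoys and of the forward action in stage $i$. By (3), the forward action of stage 0 always costs at most $\mu_0+k+1$. Between its executions, $\mu_0$ cannot rise past its cost. Since $f_0\le N(v+1)$,

$$\mu_0\text{ rises by at most }2(k+1)N(v+1)\text{ in the interval.} \tag{4}$$

**Lemma 8** *The following holds up to time $T_0$, for all intervals and all $1\le i\le k$.*

*(a) If $f_0\ge2N$, then $\mu_0$ rises by at least $1/2$.*

*(b) If $r_i<A$, then $f_i\le N^2$.*

*(c) $vN^{1-i}/2-A/2\le r_i\le2vN^{1-i}+A/2$.*

*(d) $\ell_i\le AN^{i+1}$. If $\mu_i>0$, then also $\ell_i\ge AN^{i-3}$.*

*(e) Before every draw, each of the stages $0,\dots,k$ has at most $B/N$ unsound cells.*

Proof by induction on time: Assume all five statements before time $t$. We prove them at time $t$ in the order given. By (e) and Lemma 7, every lucky draw so far in a stage $j$ has produced a target of at least $\mu_j+3/4$.

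**(a)** The executions contain a pattern that is followed by another execution. Let $\mu$ be the value of $\mu_0$ when the pattern begins. By (d), $\mu_1\ge\mu-N^{10}$. By (F), the forward action costs at least $\mu-N^{10}$ after the first $\tau$ outcomes. Since $(1-\alpha)^{\tau'}\le N^{-12}$, it costs at least $\mu+1/2$ after the stays. When it is next executed it is a cheapest action, so $\mu_0\ge\mu+1/2$.

**(b)** First let $i=k$. By (c), fewer than $A$ decoy executions occurred in stage $k$ before time $t$, so some decoy still had cost zero. The forward action has positive cost after one execution. It has therefore been executed at most once.

Now let $i<k$, and let $M$ be the value of $\mu_0$ at the start of the interval. Some decoy is not executed in the interval, so (3) gives

$$\mu_i\le M+2k\quad\text{throughout the interval.} \tag{5}$$

From the second execution of the forward action on, $\mu_i>0$. Consider a later pattern, and let $\mu$ and $\ell$ be the level and lag of stage $i$ when it begins. By (d), $\ell_{i+1}\le N^5\ell$ at that time. The cost of the forward action is then at least

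- $\mu-N^5\ell$ after the first $\tau$ outcomes, by (F);
- $\mu-N^{-7}\ell$ after the stays;
- $\mu+\alpha\ell/2$ after the down.

So every group of $2N$ executions raises $\mu_i$ by at least $(\alpha/2)\max(M-\mu_i,\ AN^{-2})$. After $2\tau$ groups, $\mu_i\ge M-1$. One more group contradicts (5). Thus $f_i\le2N(2\tau+2)\le N^2$.

**(c)** Statement (b) implies $f_i\le2N^2(r_i/A+1)$ for every interval. Each visit to a stage $j\ge1$ ends with one execution of a decoy or of the forward action, and every decoy execution ends a visit. Thus $r_{i+1}$ differs from the number of decoy ups in stage $i$ by at most $f_i+f_{i+1}+1$. Similarly, $|r_1-v|\le f_1+1$. On the good event,

$$|r_{i+1}-r_i/N|\le2r_i/N^2+3A/N,\qquad|r_1-v|\le2v/N+3A/N.$$

Iterating gives (c), since $(1\pm2/N)^k\in[1/2,2]$.

**(d)** We first record two facts. If $r_i\ge A-1$, then $v\ge AN^{i-1}/5$ by (c). Together with (a), this gives

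$$r_i\ge A-1\ \Longrightarrow\ \mu_0\text{ rises by at least }AN^{i-2}/21. \tag{6}$$

Next, let $M$ be the value of $\mu_0$ at the start of an interval. Then

$$\mu_i<M\text{ throughout the interval}\ \Longrightarrow\ r_i\le2\tau A. \tag{7}$$

To see this, call a decoy outcome bad unless it is a lucky down. Every decoy executed in the interval costs less than $M$. By (F), each execution is therefore among the first $\tau$ of that decoy since the start of the interval or since its last bad outcome. There are at most $4(r_i+A)/N$ bad outcomes. So $r_i\le\tau(A+4(r_i+A)/N)$, which proves (7).

If $\mu_i>0$ at time $t$, every decoy of stage $i$ has been executed. Take an interval ending at $t$ with $r_i=A-1$. The argument for (5) applies to it, and with (6) it gives $\ell_i\ge AN^{i-2}/21-2k\ge AN^{i-3}$.

If $\ell_i>0$ at time $t$, take the interval that starts when $\mu_0$ first exceeded the present value of $\mu_i$. By (7) and (c), $v\le5\tau AN^{i-1}$. By (4), $\ell_i\le1+2(k+1)N(v+1)\le AN^{i+1}$.

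**(e)** Fix a stage, and take the longest interval ending at $t$ in which its level rises by less than $2\tau$. By Lemma 7, the number of unsound cells is at most one plus the number of draws of that stage in the interval.

In stage 0, there are at most $f_0+1$ such draws, and $f_0\le2N(4\tau+1)$ by (a).

In a stage $i\ge1$, consider the first $A$ decoy executions of the interval, if there are that many. By (3) and (6), $\mu_0$ afterwards exceeds every value that $\mu_i$ takes in the interval. So $r_i\le3\tau A$ by (7). The number of draws is at most $r_i+f_i+1\le4\tau A$.

Both bounds are below $B/N-1$. ∎

**Proof of Theorem 2:** By Lemma 8(c), $r_k\le2N+A/2<A$ during the first $N^k$ steps. The forward action of stage $k$ is therefore executed at most once, and on the good event it does not go up. No other action leads to the goal. ∎

### B.2 Learning Rate One (Theorem 3)

The non-goal states are $v$ (the start state), $x$, $c$, and $f$.

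- The only action of $v$ leads to $c$ or $x$ with equal probability.
- The only action of $x$ leads to $v$.
- State $c$ has 28 decoys that lead to $v$, and a forward action that leads to $f$ or $x$ with equal probability.
- State $f$ has $D$ actions that lead to $c$, and one that leads to the goal.

The goal distances of $f,c,v,x$ are $1,7,10,11$. Ties are broken against the forward action and against the goal action.

A round starts in $v$. At that time all decoys have the same cost $\lambda$, the forward action costs $\lambda+g$ with $g\ge0$, and $x$ costs at least $\lambda$. Initially $\lambda=g=0$. Let $\ell$ be the smallest even integer above $g$.

Each trip $v,x,v$ adds 2 to the cost of $x$. Each trip $v,c,v$ adds 2 to the cost of a decoy. The forward action is chosen after $14\ell$ trips of the second kind, when all decoys cost $\lambda+\ell$. By Hoeffding's inequality, at least $2\ell$ trips of the first kind occur before then, except with probability $\exp(-4.5\ell)$.

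If the forward action leads to $f$, its cost becomes 1 and it is chosen again. Once it leads to $x$, its cost becomes at least $\lambda+4\ell+1$. The move from $x$ to $v$ then sets the cost of $x$ to $\lambda+g+2\ge\lambda+\ell$. A new round starts, and its value of $g$ exceeds $3\ell$.

Thus, except with total probability $0.01$, $\ell$ at least triples in every round, and round $j$ takes at least $3^j$ steps. The expected number of visits to $f$ is one per round. With probability at least $3/4$, the first $\lfloor D/4\rfloor$ rounds contain at most $D$ such visits, so the goal action is not executed in them. ∎

### B.3 Discounted Q-Learning (Theorem 5)

We use the goal-reward representation. Let $T_0:=N^{\alpha d}$, $\rho:=T_0^{-12}$, and $p:=4/d$. Let $\nu$ be the smallest integer with $\alpha^\nu\le1/(20T_0)$. Then $2^\nu\le\alpha^{-\nu}\le T_0^2$. Put

$$\tau:=\lceil\ln(4H/\rho)/\alpha\rceil\le14d\ln N,\qquad R:=\lceil2H\ln(1/\rho)\rceil+2,\qquad W:=20R\tau N^{112}.$$

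**The domain.** The agent starts at a hub that has $20W^2$ cells and local actions as in B.1. The hub has two further actions.

- The **forward action** leads to a door state with probability $p$, and otherwise to a uniformly drawn cell. The door has $20W$ actions. One of them, to be chosen later, leads to the goal. The others lead to the hub.
- The **lottery action** is link 0 of a chain like the reset state spaces of [9] and [15]. For $j<\nu$, link $j$ succeeds with probability $\alpha$ and then leads to a state whose only action is link $j+1$. Otherwise it leads to the hub. Link $\nu$ always leads to the hub.

The hub has goal distance $2/p$, so the depth is at most $d/2+2\le d$. There are $N^{O(1)}$ actions. A random walk needs $O(dW^3)=N^{O(1)}$ expected steps.

For now, let all door actions lead to the hub, and consider the first $T_0$ steps.

**The lottery action keeps a value of at least $\rho$.** The trials of the chain are i.i.d. Except with probability $1/20$, link $\nu$ is not reached in the first $T_0$ trials, and so it keeps the value 1.

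Fix a number of completed trials and scan them backwards. Let $F_0$ count the failures of link 0 since its last success. Among the trials before that success, let $F_1$ count the failures of link 1 since its last success, and so on. If the scan runs out of trials, extend it with independent fictitious ones.

A failure multiplies the value of a link by at least $1-\alpha$. A success leaves it at least $\alpha\gamma$ times the value of the next link. The lottery action therefore has value at least

$$(\alpha\gamma)^\nu(1-\alpha)^{F_0+\dots+F_{\nu-1}}\ \ge\ T_0^{-4}(1-\alpha)^{F_0+\dots+F_{\nu-1}}.$$

The $F_j$ are independent geometric variables with $E[(1-\alpha)^{-F_j/2}]=1+\sqrt{1-\alpha}\le2$. By Markov's inequality, the last factor is below $T_0^{-8}$ with probability at most $2^\nu T_0^{-4}\le T_0^{-2}$. A union bound over the trials adds at most $1/20$ to the failure probability.

**The forward action is executed at most $W$ times.** Except with probability $1/20$, its first $W$ outcomes contain no cell twice. Let $\mu\ge\rho$ be the smallest value that the hub has had so far.

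Consider a cell of value $y$ that has not yet been drawn, and let $x$ be the value of its local action. Initially $y\le x$. A cycle through the cell yields $x'=(1-\alpha)x+\alpha\gamma y\le x$ and $y'\le(1-\alpha)y+\alpha\gamma x$. Hence

$$x'-y'\ge(1-\alpha-\alpha\gamma)(x-y)\ge0.$$

So $x$ never increases, and $y\le x\le\mu$. Each of the first $W$ executions of the forward action that avoids the door thus has target at most $\gamma\mu$.

Split the outcomes of the forward action into blocks of length $\tau$. Suppose that a block avoids the door, and take $\mu$ at its start. After the block, the forward action has value at most $\gamma\mu+\rho/(4H)\le\sqrt\gamma\,\mu$. If it is executed again, $\mu$ has therefore shrunk by a factor of $\sqrt\gamma$. Since $\mu\ge\rho$, fewer than $R$ such blocks can be completed.

A block avoids the door with probability $(1-p)^\tau\ge N^{-112}$. By Markov's inequality, the first $W$ outcomes contain $R$ such blocks except with probability $1/20$. So, with probability at least $4/5$, the forward action is executed at most $W$ times.

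**Choosing the goal action.** On this event, at most $W$ of the $20W$ door actions are executed. By averaging, some door action remains unexecuted during the first $T_0$ steps with probability at least $\frac45\cdot\frac{19}{20}>\frac12$. Let that action lead to the goal. The run is unchanged until it is executed. ∎
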